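# Immediate Excitation Nearly Matches Every Linear Quadratic Adaptive Controller on Average over the State Matrix: a reduction to sequential experiment design

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear quadratic adaptive control with measured states, Gaussian noise and a known horizon $T$, over a compact set of controllable systems $(A,B)$ with invertible $A$. Colin, Hjalmarsson and Bombois showed that an approximation of the regret is minimized by exciting the system immediately or not at all. We prove a counterpart for the true regret and for every causal policy. Any policy can be converted into one that experiments for a polylogarithmic number of steps, freezes its estimate of $B$ and, except with negligible probability, never adds excitation again. At every system of the set, the new regret is at most $1+o(1)$ times the original regret averaged over a vanishing perturbation of $A$, plus a polylogarithmic term. When $A$ is drawn from a fixed regular density, the same construction reduces the control problem to a sequential design problem without dynamics. This determines the optimal regret $r^*$ to within $(1+r^*)^{2/3}$ times a polylogarithmic factor, for an arbitrary independent prior on $B$ and for the worst-case $B$.

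**Key words:** Regret minimization, adaptive control, dual control, linear quadratic regulator, experiment design, comparison of experiments

## 1 Introduction

The input of an adaptive controller regulates the system and also produces the data from which the system is learned. The best compromise between these two roles is the subject of dual control [8]. Its dynamic programming equation is out of reach even for linear quadratic (LQ) problems. Controllers are therefore compared through their regret, the cost they pay for not knowing the system.

The growth rate of the regret is well understood. Up to logarithmic factors, the rate $\sqrt T$ is attained by optimism [1], by Thompson sampling [16] and by certainty equivalence (CE) with a decaying excitation [15,20]. It cannot be improved when both system matrices are unknown [18,22]. Logarithmic regret becomes possible with suitable structural knowledge [13,14]. These results do not say when the exploration should take place, since very different schedules share the same rate.

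Colin, Hjalmarsson and Bombois [6] studied this question with the tools of experiment design, following [9]. They replace the regret by a second-order approximation built on the Fisher information matrix, and they optimize the spectrum of an external excitation on successive intervals. Their main theorem states that the optimum is *lazy* or *immediate*: either no interval is excited, or only the current one is. Related statements for approximate regrets appear in [5,21].

The approximation leaves out most policies. It does not count the information created by changes of the feedback gain, on which optimism and Thompson sampling rely. It also treats future excitation as fixed in advance, although a policy may wait and then explore only if the data call for it. Such options matter elsewhere. In two-armed Gaussian bandits, exploring first and then committing loses a factor two, even with an adaptive stopping time [10].

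To our knowledge, the closest result for a true regret is due to Gradina [11]. It concerns a scalar model without a state, in which the predictable part of the action is assumed to carry no information. In that model, early probing is Bayes optimal under a Gaussian prior and attains the sharp local minimax constant.

We treat multivariable LQ control with Gaussian noise, measured states and a known horizon, for controllable systems with an invertible state matrix. There are two results.

- **Theorem 1** converts an arbitrary policy into an immediate one. The regret increases by at most a factor $1+o(1)$ and a polylogarithmic term. The comparison holds at each system, with the regret of the original policy averaged over a small perturbation of $A$. No prior is involved and $B$ is not perturbed.
- **Theorem 2** shows that, after averaging over a regular density for $A$, the achievable regrets as functions of $B$ are nearly the achievable risks of a static Gaussian design problem. The knowledge on $B$ is arbitrary. It may be discrete, structured or dependent on $T$.

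The construction replays the whole run of the given policy on a virtual system. This system has the true input matrix and a slightly random state matrix. The randomness absorbs everything that the policy would learn from passive operation. What remains are noisy products $Bv$, which a short train of pulses obtains from the real system at the price the policy would have paid.

Several ingredients are borrowed. Averaging over a nuisance parameter is the classical Hunt–Stein device. We also use recursive residuals [2], the comparison of linear normal experiments [12], the decorrelating weights of [7] and identification by large inputs as in [3]. That the closed loop and the optimal gain determine the system goes back to [17]. The derivative of the gain in Lemma 1 appears in [18].

Section 4 describes the construction and Section 5 states the theorems. Section 6 deals with stability. Section 7 solves two examples, one of which gives a semidefinite program of the type used in [6].

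## 2 Notations

**Vectors and matrices:** $|\cdot|$ is the Euclidean or Frobenius norm, $|u|_H^2=u^\top Hu$, and $X^+$ is the pseudo-inverse of $X$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

**Orders of magnitude:** We write $\ell=\log T$. The constant $C$ and the constants in $O(\cdot)$ depend only on the fixed problem data. The symbol $\tilde O(a)$ denotes a quantity of norm at most $\ell^ka$, where $k$ is an absolute constant. All estimates are for $T$ larger than a threshold depending on the problem data.

**Probability:** A probability is *negligible* if it is $O(T^{-q})$ for every $q$, uniformly in the system, the policy and the tuning parameter $\delta$. An event holds *with overwhelming probability* (w.o.p.) if its complement is negligible.

## 3 Context and literature

Consider the system $\theta=(A,B)$ with $n$ measured states and $m$ inputs,

$$x_{t+1}=Ax_t+Bu_t+e_t,\qquad x_0=0, \tag{1}$$

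where the $e_t$ are independent $\mathcal N(0,I)$ vectors. Any known positive definite noise covariance reduces to this case by a change of coordinates.

Fix $Q\succ0$ and $R\succ0$. Let $P$ be the stabilizing solution of the Riccati equation, and set $H=R+B^\top PB$, $K=H^{-1}B^\top PA$ and $L=A-BK$. Among stabilizing gains, $K$ is characterized by

$$P=L^\top PL+Q+K^\top RK,\qquad RK=B^\top PL. \tag{2}$$

For a stabilizing gain $F$, let $\Sigma_F$ be the stationary state covariance under $u=-Fx$. The excess average cost of $F$ is

$$g(\theta,F)=\operatorname{tr}\big(H(F-K)\Sigma_F(F-K)^\top\big).$$

**Assumption 1.** The system belongs to a known compact set $\Theta$ of controllable pairs with $A$ invertible.

Both properties are open, so we can fix compact sets $\Theta\subset\Theta_1\subset\Theta_2$ that have them, each a neighborhood of the previous one. For a model $\vartheta$, we let $K(\vartheta)$ be its LQ gain if $\vartheta\in\Theta_2$, and zero otherwise. No stabilizing controller is assumed known.

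### 3.1 Regret minimization and immediate controllers

A policy $\pi$ chooses $u_t$ from past inputs, the states up to $x_t$ and independent randomness. It may depend on $T$. With the terminal weight used in [22], its regret is

$$r(\pi,\theta)=\mathbb E\Big[\sum_{t<T}\big(|x_t|_Q^2+|u_t|_R^2\big)+|x_T|_P^2\Big]-T\operatorname{tr}P .$$

Completing the square gives

$$r(\pi,\theta)=\mathbb E\Lambda,\qquad \Lambda=\sum_{t<T}|u_t+Kx_t|_H^2. \tag{3}$$

The decaying excitation of [20], the Fisher feedback of [4] and Thompson sampling [16] explore throughout the horizon. We compare these, and all other policies, with the following class.

**Definition 1.** An *immediate controller of length $N$* uses the first $N$ steps to select a matrix $\hat B$ and a gain $F_0$. It then runs on consecutive intervals $j=0,1,\dots$ of lengths $N_j=2^jN$, with

$$u_t=-F_jx_t,\qquad F_{j+1}=K(\hat L_j+\hat BF_j,\ \hat B). \tag{4}$$

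Here $\hat L_j$ is the least-squares estimate of the closed-loop matrix on interval $j$. The controller leaves this schedule only if $|x_t|>T$, in which case it calls the safeguard of Section 6.

After time $N$, such a controller is a CE controller with no external excitation and a frozen estimate of $B$.

## 4 Fast-forward exploration

### 4.1 Pre-requirements

The construction has one small parameter $\delta$. We put

$$\omega=2/\delta^2,\qquad \rho=\ell^2\sqrt\delta,\qquad J=\lceil 3m\ell/\delta\rceil,\qquad N=\lceil5\ell^2/\delta^2\rceil .$$

A *static rule* makes a bounded number of queries $v_1,v_2,\dots\in\mathbb R^m$ and receives the answers

$$y_i=Bv_i+\nu_i, \tag{5}$$

where the $\nu_i$ are independent $\mathcal N(0,I)$ vectors. Each query, and the decision to stop, may depend on earlier answers and on independent randomness. The rule ends by reporting an estimate $\hat B$. Its energy matrix is $\Gamma=\sum_iv_iv_i^\top$.

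### 4.2 Replaying a policy

Suppose that we have rough estimates $B_0$ of $B$, $K_0$ of $K$, and $\tilde L$ of $A-BK_0$. Given a policy $\pi$, we generate a virtual trajectory from $x_0=0$. At virtual time $t$, compute

$$S_t=\omega I+\sum_{s<t}x_sx_s^\top,\qquad \bar K_t=\Big(\omega K_0-\sum_{s<t}u_sx_s^\top\Big)S_t^{-1},\qquad \bar L_t=\Big(\omega\tilde L+\sum_{s<t}x_{s+1}x_s^\top\Big)S_t^{-1}.$$

Thus $\bar K_t$ is the average gain used so far, and $\bar L_t$ is the average closed loop.

Let $u_t$ be the input that $\pi$ chooses on the virtual history, and set $h_t=x_t^\top S_t^{-1}x_t$. We make the query $v_t$ below and use its answer $y_t$ to continue:

$$v_t=\frac{u_t+\bar K_tx_t}{\sqrt{1+h_t}},\qquad x_{t+1}=\bar L_tx_t+\sqrt{1+h_t}\;y_t. \tag{6}$$

Only the deviation of $\pi$ from its own average gain is queried. Appendix A shows that (6) has exactly the law of a run of $\pi$ on a system $(A',B)$ with Gaussian $A'$.

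### 4.3 Reading an estimate from the replay

For a stable invertible matrix $M$ and a gain $F$, define

$$\beta(M,F)=X^{-1}M^{-\top}F^\top R,\qquad\text{where } X=M^\top XM+Q+F^\top RF. \tag{7}$$

By (2), this is the input matrix for which $F$ is optimal with closed loop $M$.

The *replay rule* runs (6) for $T$ steps. It reports $\beta(\bar L_T,\bar K_T)$ if this matrix is defined and lies within $\rho$ of $B_0$, and it reports $B_0$ otherwise. If a query would make $\operatorname{tr}\Gamma$ exceed $T$, the rule stops before that query and reports $B_0$. Hence it always satisfies

$$\operatorname{tr}\Gamma\le T,\qquad |\hat B-B_0|\le\rho. \tag{8}$$

### 4.4 Answering the queries with the real system

**Pilot.** A pilot of amplitude $a$ applies, to each input channel in turn, one pulse of size $a$ followed by $n$ zero inputs. Least squares on these $m(n+1)$ samples gives $(A_0,B_0)$, and we set $K_0=K(A_0,B_0)$.

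**Listening.** Let $\eta=\delta^2/4$ and apply $u_t=-K_0x_t$ for $\lceil\ell^2/\eta\rceil$ steps. Starting from $U=I$, set

$$w_t=\eta\,U_tx_t\,\mathbf 1\{\eta|x_t|^2\le1\},\qquad U_{t+1}=U_t-w_tx_t^\top .$$

With an independent standard Gaussian matrix $G_0$, put

$$\tilde L=\sum_tx_{t+1}w_t^\top+G_0\Big(2\eta I-\sum_tw_tw_t^\top\Big)^{1/2}. \tag{9}$$

Unlike least squares, this estimate is Gaussian up to a negligible error.

**Pulses.** Lemma 3 groups the queries of any rule satisfying (8) into $J$ larger ones. To answer such a query $v$, draw an independent uniform sign $\varsigma$, apply $u_t=-K_0x_t+\varsigma v$, and return

$$y=\varsigma\,(x_{t+1}-\tilde Lx_t). \tag{10}$$

These steps are collected in Algorithm 1 of Section 6.

## 5 Theoretical results on fast-forward exploration

In both theorems, $c$ is an absolute constant, $T$ is sufficiently large, and

$$T^{-1/3}\le\delta\le\ell^{-4c}. \tag{11}$$

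**Theorem 1 (Immediate excitation for every policy).** *Under Assumption 1, let $\pi$ be any policy, and let $\pi^\delta$ be Algorithm 1 with the replay rule of $\pi$. Then $\pi^\delta$ is an immediate controller of length $N$, and it calls the safeguard with negligible probability. For every $(A,B)\in\Theta$,*

$$r\big(\pi^\delta,(A,B)\big)\le(1+\ell^c\delta)\;\mathbb E\Big[r\big(\pi,(A+\delta G,B)\big)\mathbf 1\{|G|\le\ell\}\Big]+\frac{\ell^c}{\delta}, \tag{12}$$

*where $G$ is a standard Gaussian matrix.*

**PROOF.** See Appendix A. ■

With $\delta=\ell^{-4c}$, the exploration lasts a polylogarithmic number of steps, the factor in (12) tends to one, and the additive term is polylogarithmic. With $\delta=T^{-1/4}$, an averaged regret of order $\sqrt T$ is matched to within $\tilde O(T^{1/4})$.

One controller satisfies (12) at all systems of $\Theta$. It therefore inherits any advantage of $\pi$ at particular values of $B$, provided that the advantage survives a small perturbation of $A$.

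**Remark 1.** The averaging removes exact prior knowledge of $A$. A policy that knows $A$ can often recover $B$ from the closed loop and obtain logarithmic regret [13]. The recursion (4) makes no use of such knowledge.

The second theorem removes the dynamics from the problem.

**Assumption 2.** $\mathcal A\times\mathcal B\subseteq\Theta$, and $p$ is a probability density that vanishes outside $\mathcal A$ and does not depend on $T$. If $p_+$ and $p_-$ denote its supremum and infimum over open balls of radius $\varrho$, then $\int(p_+-p_-)=O(\varrho)$ as $\varrho\to0$.

Lipschitz densities and uniform densities on convex bodies have this last property. Define

$$|\Delta|_W^2=\operatorname{tr}\big(H^{-1}\Delta^\top PL\,\Sigma_KL^\top P\Delta\big),$$

with all matrices evaluated at $(A,B)$. We now let a static rule $\sigma$ know $A$. This knowledge affects its loss but not its observations (5). For $B\in\mathcal B$, put

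$$s(\sigma,B)=\int\mathbb E\big[\operatorname{tr}(H\Gamma)+T|\hat B-B|_W^2\big]\,p(A)\,dA,\qquad r_p(\pi,B)=\int r\big(\pi,(A,B)\big)\,p(A)\,dA .$$

**Theorem 2 (Reduction to sequential experiment design).** *Under Assumptions 1 and 2, the following hold.*

*(a) For every policy $\pi$, there is a static rule $\sigma$ such that*
$$s(\sigma,B)\le(1+\ell^c\sqrt\delta)\,r_p(\pi,B)+\ell^c/\delta\qquad\text{for all }B\in\mathcal B .$$

*(b) For every static rule $\sigma$, there is an immediate controller $\pi$ of length $N$ such that*
$$r_p(\pi,B)\le(1+\ell^c\sqrt\delta)\,s(\sigma,B)+\ell^c/\delta\qquad\text{for all }B\in\mathcal B .$$

*(c) Evaluate functions of $B$ either by their mean under a prior on $\mathcal B$ or by their supremum over a subset of $\mathcal B$. The prior or subset is arbitrary and may depend on $T$. Let $r^*$ and $s^*$ be the resulting optimal values of $r_p$ and $s$. Then*
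$$|r^*-s^*|=\tilde O\big((1+s^*)^{2/3}\big),$$
*uniformly in the prior or subset, and an immediate controller attains $r^*$ to the same accuracy.*

**PROOF.** See Appendix B. ■

With a prior on $B$, the value $r^*$ is the regret of the optimal dual controller. The static problem has no frequency variable. In this setting, coloring the excitation can therefore improve on pulses only within the error of (c). This is consistent with [6, Theorem 1], where the price $H$ of excitation is shown to be the same at all frequencies.

## 6 Dealing with stability

On an event of negligible probability, the estimated gains may destabilize the system. The safeguard ensures that this event does not affect the expected regret.

The safeguard works in rounds. A round that starts from a state $x$ sets $\chi=1+|x|$, runs a pilot of amplitude $T\chi$, and applies the resulting CE gain. A new round begins if, after the pilot, the norm of the state exceeds $T^2\chi$.

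Let $e^*$ be the largest noise norm from the start of the round until $T$. All gains are bounded, so the states and inputs of the round are $O(T^2\chi+e^*)$. The expected regret of the round is thus $O(T^5\chi^2)$.

If $e^*\le\ell$, Lemma 2 and fact (F2) of Appendix A keep the state at $O(T\chi)$, and no new round begins. The scale $\chi'$ of the next round therefore satisfies, given the past,

$$\mathbb E\big[\chi'^2;\ \text{new round}\big]\le CT^4\chi^2\,\mathbb E\big[1+e^{*2};\ e^*>\ell\big]\le\chi^2/2 .$$

Summing over rounds, the safeguard has expected regret $O(T^5\chi^2)$.

Before the safeguard is called, Algorithm 1 accumulates regret $O(T^3)$. At the call, the state is $O(T+\max_t|e_t|)$. By the Cauchy–Schwarz inequality, any negligible event that contains the call contributes $o(1)$ to (3).

**Algorithm 1 (Fast-forward exploration).**

**Require:** $T$, $\delta$, and a static rule that satisfies (8) and may depend on $(A_0,B_0,\tilde L)$. *Resting* means applying $u_t=-K_0x_t$.

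- **Step 1:** Run a pilot of amplitude $\delta^{-1/2}$, then rest for $\lceil\ell^2\rceil$ steps.
- **Step 2:** Listen and compute $\tilde L$ from (9).
- **Step 3:** Execute the rule through Lemma 3. Answer each of the $J$ grouped queries by (10), and rest for $\lceil\ell^2\rceil$ steps after each pulse. Then rest until time $N$.
- **Step 4:** Run (4) with $F_0=K_0$ and the reported $\hat B$.

If $|x_t|>T$ at any time, switch permanently to the safeguard.

## 7 Two examples

Let Assumptions 1 and 2 hold, with $\mathcal B$ a ball centered at $B_*$. All matrices in this section are evaluated at $(A,B_*)$.

### 7.1 Gaussian prior

**Corollary 1.** *Let $\operatorname{vec}B$ have the law $\mathcal N(\operatorname{vec}B_*,V)$ conditioned on $\mathcal B$, where $V\succeq0$ and $|V|\le T^{-\gamma}$ for a fixed $\gamma>0$. Put $\mathbf W=H^{-1}\otimes PL\Sigma_KL^\top P$ and*

$$d(A)=\min_{\Gamma\succeq0}\ \operatorname{tr}(H\Gamma)+T\operatorname{tr}\Big(\mathbf W\,V\big(I+(\Gamma\otimes I_n)V\big)^{-1}\Big). \tag{13}$$

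*Then $r^*=(1+o(1))\int d(A)p(A)\,dA+\tilde O(1)$.*

**PROOF.** First take the unconditioned Gaussian prior, with the weights frozen at $B_*$. For any sequential rule, the posterior covariance is $V(I+(\Gamma\otimes I_n)V)^{-1}$. The posterior expected loss is thus at least $d(A)$. A fixed optimal $\Gamma$ and the posterior mean attain this value.

To compare with the actual problem, let a rule report $B_*$ whenever $\operatorname{tr}\Gamma$ would exceed $T^2$ or $|\hat B-B_*|$ would exceed $T$. For $B\in\mathcal B$, this multiplies the loss by at most $1+o(1)$. Losses are then polynomially bounded in $T$ and $|B|$, so the negligible event $|B-B_*|>\ell T^{-\gamma/2}$ can be discarded in both problems. Outside this event, the two priors and the two sets of weights agree up to factors $1+o(1)$. Theorem 2(c) concludes. ■

Problem (13) is a semidefinite program. For $m=1$, convexity shows that $\Gamma=0$ is optimal exactly when $H\ge T\operatorname{tr}(\mathbf WV^2)$. This has the form of the laziness test in [6, Theorem 2]. Here it concerns the true regret and all policies.

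### 7.2 Two candidate input matrices

**Corollary 2.** *Let $B$ be $B_*$ or $B_*+T^{-\gamma}D$ with equal probabilities, where $D\ne0$ and $0<\gamma<1/4$ are fixed. Let $\lambda(A)$ be the largest eigenvalue of $DH^{-1}D^\top$. Then*

$$r^*=(1+o(1))\,2(1-4\gamma)\,T^{2\gamma}\log T\int\frac{p(A)}{\lambda(A)}\,dA .$$

**PROOF.** Fix $A$ and put $a=(1-4\gamma)\log T$. The weights at the two candidates agree up to a factor $1+o(1)$. A query $v$ provides the Kullback–Leibler divergence $T^{-2\gamma}|Dv|^2/2\le T^{-2\gamma}\lambda|v|_H^2/2$, with equality in some direction.

Let $\alpha$ be the sum of the two error probabilities when we select the candidate nearest to $\hat B$. The estimation loss is at least $T^{1-2\gamma}\alpha/C$. A rule with risk $O(T^{2\gamma}\ell)$ therefore has $\alpha=O(\ell e^{-a})$. By data processing, the total divergence under either candidate is at least $(1-\alpha)\log(1/\alpha)-\log2$. Hence $\mathbb E\operatorname{tr}(H\Gamma)\ge(1-o(1))\,2aT^{2\gamma}/\lambda$.

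Conversely, repeat a unit query in the best direction, at most $T$ times, until the log-likelihood ratio leaves $[-a,a]$. By Wald's identity [19], the expected cost is at most $(1+o(1))\,2aT^{2\gamma}/\lambda$. A wrong exit has probability at most $e^{-a}$. Reaching $T$ queries has probability $O(\ell T^{2\gamma-1})$ by Markov's inequality. The estimation loss is thus $O(T^{2\gamma})$.

These bounds are uniform in $A$, and Theorem 2(c) concludes. ■

A Gaussian prior with the same covariance gives a regret of order $\sqrt T$, so the covariance alone does not determine how much to explore.

Feedback within the exploration phase also matters. For a static rule whose queries are fixed in advance, with $E=\operatorname{tr}(H\Gamma)$, the average error probability is at least the standard Gaussian tail at $T^{-\gamma}\sqrt{\lambda E}/2$. Such a rule needs $E\ge(1-o(1))\,8aT^{2\gamma}/\lambda$, four times the optimum.

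## 8 Conclusion and future directions

When the state matrix is uncertain at a small scale, spreading exploration over the horizon brings no leading-order benefit, for any regret above the polylogarithmic range. Under Assumption 1, this holds policy by policy. With a regular density for $A$, dual control reduces to the sequential estimation of $B$ at a quadratic sampling cost.

The results have several limits. The exponent $c$ and the threshold on $T$ were not optimized, so the theorems do not rank methods at moderate horizons such as the one simulated in [6]. They do not give the constant of a logarithmic regret. The pulses may be large, and the replay evaluates the original policy $T$ times during a short real interval. Amplitude constraints, model structures that restrict $A$, and noisy output measurements are not covered.

## A Proof of Theorem 1

### A.1 Preliminaries

The exponents hidden in $\tilde O$ below do not depend on $c$. We take $c$ larger than all of them, so that (11) makes every quantity $\tilde O(\sqrt\delta)$ tend to zero. We use two standard facts.

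**(F1)** W.o.p., $|e_t|\le\ell$ for all $t<T$, and $\sum(e_te_t^\top-I)=\tilde O(\sqrt k)$ on any given interval of length $k$. If $z_t$ is known at time $t$ and $b>0$ is deterministic, then the event
$$\textstyle\sum|z_t|^2\le b,\qquad \big|\sum e_tz_t^\top\big|>\ell\sqrt b$$
is negligible. This follows from the Gaussian exponential supermartingale, applied to each entry.

**(F2)** For $\theta\in\Theta_1$ and $F$ within a fixed small distance of $K$, the matrix $A-BF$ contracts the norm $|\cdot|_P$ by a uniform factor smaller than one. This follows from (2) and compactness.

The first lemma gives the cost of freezing a wrong input matrix.

**Lemma 1.** *Let $\theta\in\Theta_1$, and let $\Delta=\hat B-B$ be smaller in norm than a fixed constant. The map $F\mapsto K(A+\Delta F,\hat B)$ is a contraction, with constant $1/4$, of the unit ball around $K$. Let $F^\circ$ be its fixed point and set $\mathcal L(\theta,\hat B)=g(\theta,F^\circ)$. Then:*

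1. *$|F^\circ-K|=O(|\Delta|)$ and $\mathcal L=(1+O(|\Delta|))\,|\Delta|_W^2$. Moreover, $|\Delta|_W$ is uniformly comparable to $|\Delta|$.*
2. *$\sqrt{\mathcal L}$ is Lipschitz in $\hat B$. Replacing $A$ by a nearby $A'$ multiplies $\mathcal L$ by $1+O(|A'-A|)$.*
3. *The map $\beta$ is smooth near $(L,K)$, and $\mathcal L\big(\theta,\beta(A-BF,F)\big)=g(\theta,F)$ for $F$ near $K$.*

**PROOF.** The LQ gain is a smooth function of a controllable pair. The map therefore has Lipschitz constant $O(|\Delta|)$ and moves $K$ by $O(|\Delta|)$. Its fixed point is smooth in $(\theta,\hat B)$ by the implicit function theorem.

Under the gain $F^\circ$, the model $(A+\Delta F^\circ,\hat B)$ has the true closed loop $A-BF^\circ$. Applying (2) to this model gives
$$RF^\circ=\hat B^\top X(A-BF^\circ),$$
where $X$ is the cost matrix of $F^\circ$ on the true system. This matrix is minimal at the gain $K$, so $X=P+O(|\Delta|^2)$. Subtracting $RK=B^\top PL$ yields
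$$H(F^\circ-K)=\Delta^\top PL+O(|\Delta|^2).$$
By (2), $A=(I+BR^{-1}B^\top P)L$, so $L$ is invertible. This proves 1.

The smooth function $\mathcal L$ and its gradient in $\hat B$ vanish at $\hat B=B$, for every $A$. Hence $\nabla_{\hat B}\mathcal L=O(|\Delta|)=O(\sqrt{\mathcal L})$ and $\nabla_A\mathcal L=O(|\Delta|^2)=O(\mathcal L)$. This proves 2.

Finally, $\beta$ is smooth near $(L,K)$ because $L$ is stable and invertible, and $\beta(L,K)=B$. If $\hat B=\beta(A-BF,F)$, then (7) and (2) show that $F$ is the LQ gain of $(A+\Delta F,\hat B)$. Thus $F^\circ=F$, which proves 3. ■

We define the static loss
$$\Phi_\theta(\Gamma,\hat B)=\operatorname{tr}(H\Gamma)+T\mathcal L(\theta,\hat B).$$

**Lemma 2.** *Let $\theta\in\Theta_1$. Run a pilot from a state $x$ with amplitude $a\ge C(|x|+\ell)$, and suppose that its noises have norm at most $\ell$. Then its states are $O(a)$ and its estimation error is $O(\ell/a)$. For $x=0$ and fixed noises, the derivative of the error with respect to $A$ is also $O(\ell/a)$.*

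**PROOF.** Let $z_t^0$ be the regressors $(x_t,u_t)$ of the noiseless pilot with $a=1$ and $x=0$. Suppose that $(\xi,\zeta)$ is orthogonal to all of them.

The first block gives $\zeta_1=0$ and $\xi^\top A^jb_1=0$ for $j<n$, where $b_1$ is the first column of $B$. By the Cayley–Hamilton theorem, $\xi$ is orthogonal to the entire response to the first pulse. The argument then applies to the second block, and so on. Controllability gives $(\xi,\zeta)=0$.

By compactness, $\sum z_t^0z_t^{0\top}$ is uniformly positive definite. The actual regressors satisfy $z_t/a=z_t^0+O((|x|+\ell)/a)$, and the error is $(\sum e_tz_t^\top)(\sum z_tz_t^\top)^{-1}$. The claims follow, since $z_t/a$ is a polynomial in $A$ with bounded coefficients. ■

**Lemma 3.** *A static rule with $\operatorname{tr}\Gamma\le T$ can be simulated exactly with $J$ queries. Whatever the answers, their energy matrix satisfies $\Gamma'\preceq\Gamma+\delta(1+\operatorname{tr}\Gamma)I$.*

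**PROOF.** We keep a reserve $(\Omega,Y)$, initially zero, with the following property. Given the history seen by the rule, $Y-B\Omega$ has independent $\mathcal N(0,\Omega)$ rows.

If the rule asks for $v$ with $vv^\top\preceq\Omega$, draw an independent $\xi\sim\mathcal N(0,I)$ and return
$$y=Y\Omega^+v+\sqrt{1-v^\top\Omega^+v}\;\xi .$$
Then replace the reserve by $(\Omega-vv^\top,\ Y-yv^\top)$. A covariance computation shows that $y\sim\mathcal N(Bv,I)$, and that the new reserve is independent of $y$ and has the stated property.

If $vv^\top\not\preceq\Omega$, first refill $\Omega$ to $vv^\top+\delta(1+\operatorname{tr}\Gamma)I$, where $\Gamma$ is the current energy matrix including $v$. Before this refill we have $\Omega\preceq\delta(1+\operatorname{tr}\Gamma)I$, so the increment is positive semidefinite. Write it as $\sum_{i\le m}v_i'v_i'^\top$, make these $m$ real queries, and add $\sum_i y_i'v_i'^\top$ to $Y$. The refill depends only on the history seen by the rule, so the property is preserved.

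After a refill and the query that caused it, $\Omega=\delta(1+\operatorname{tr}\Gamma)I$. By the next refill, $1+\operatorname{tr}\Gamma$ has therefore grown by a factor of at least $1+\delta$. So there are at most $1+\log(1+T)/\log(1+\delta)\le3\ell/\delta$ refills, and we pad with zero queries to reach $J$. At the end, $\Gamma'=\Gamma+\Omega$. ■

### A.2 Proof of Theorem 1

The proof has three parts.

- *Part 1* bounds the static loss of the replay rule by the regret of the virtual run.
- *Part 2* bounds the regret of Algorithm 1 by the static loss of its rule.
- *Part 3* combines the two bounds.

**Part 1: the replay.** Fix $(A,B)\in\Theta$ and estimates such that

$$|B_0-B|+|K_0-K|+|\tilde L-(A-BK_0)|\le C\ell\sqrt\delta. \tag{A.1}$$

Let $G_2$ be a standard Gaussian matrix, and put

$$A'=\tilde L+BK_0+\omega^{-1/2}G_2. \tag{A.2}$$

Run $\pi$ on $\theta'=(A',B)$ with fresh noise. Primes denote quantities of this system, and $\Lambda'$ is the sum (3) for this run. W.o.p., $|A'-A|=O(\ell\sqrt\delta)$ and $\theta'\in\Theta_1$.

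For fixed $B$, the run is a Gaussian linear regression for $A'$. Given the history at time $t$, the rows of $A'$ are independent with covariance $S_t^{-1}$, and the mean of $A'$ is

$$\Big(\omega(\tilde L+BK_0)+\sum_{s<t}(x_{s+1}-Bu_s)x_s^\top\Big)S_t^{-1}=\bar L_t+B\bar K_t .$$

Given this history and $u_t$, it follows that

$$x_{t+1}\sim\mathcal N\big(\bar L_tx_t+B(u_t+\bar K_tx_t),\ (1+h_t)I\big).$$

This is the transition (6) with answers (5). We can therefore realize the replay rule on this run. We claim that, w.o.p.,

$$\Phi_{\theta'}(\Gamma,\hat B)\le(1+\tilde O(\delta))\Lambda'+\tilde O(1/\delta). \tag{A.3}$$

The $v_t$ are the recursive residuals of the regularized regression of $u$ on $x$. With $\Gamma_T=\sum_{t<T}v_tv_t^\top$, we thus have, for every $F$,

$$\omega(F-K_0)(F-K_0)^\top+\sum_{t<T}(u_t+Fx_t)(u_t+Fx_t)^\top=\Gamma_T+(F-\bar K_T)S_T(F-\bar K_T)^\top .$$

Take $F=K'$ and the trace against $H'$. Since $\omega|K'-K_0|^2=\tilde O(1/\delta)$, we obtain

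$$\Lambda_+:=\operatorname{tr}(H'\Gamma_T)+\Psi,\qquad \Lambda'\le\Lambda_+\le\Lambda'+\tilde O(1/\delta), \tag{A.4}$$

where $\Psi=\operatorname{tr}\big(H'(\bar K_T-K')S_T(\bar K_T-K')^\top\big)$.

The rule uses $\Gamma\preceq\Gamma_T$. To prove (A.3), it therefore suffices to show

$$T\mathcal L(\theta',\hat B)\le\Psi+\tilde O(\delta\Lambda_++1/\delta). \tag{A.5}$$

By (8), (A.1) and Lemma 1, we have $T\mathcal L(\theta',\hat B)\le C\ell^4\delta T$. This gives (A.5) when $\Lambda_+\ge T/\ell$, a case which includes every early stop of the rule.

Assume now that $\Lambda_+<T/\ell$. Write the dynamics as $x_{t+1}=L'x_t+B(u_t+K'x_t)+e_t$. Then (F1) and (F2) give

$$\sum_{t<T}(|x_t|^2+|u_t|^2)\le CT,\qquad |x_T|^2\le C(\ell^2+\Lambda').$$

By (F1), the sums $\sum e_tx_t^\top$ and $\sum e_tu_t^\top$ are $\tilde O(\sqrt T)$. Expanding $\sum x_{t+1}x_{t+1}^\top$ then shows that $S_T\succeq(T/2)I$. Consequently,

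$$\bar L_T-(A'-B\bar K_T)=\Big(\sum_{t<T} e_tx_t^\top-\omega^{1/2}G_2\Big)S_T^{-1}=\tilde O(T^{-1/2}). \tag{A.6}$$

If $|\bar K_T-K'|\ge\ell^3\sqrt\delta$, then $\Psi\ge\ell^6\delta T/C$ and (A.5) holds again. We may thus assume that $|\bar K_T-K'|<\ell^3\sqrt\delta$. Then $\bar g:=g(\theta',\bar K_T)=\tilde O(\delta)$.

In this case $B^\sharp=\beta(\bar L_T,\bar K_T)$ is defined. By (A.6) and Lemma 1,
$$\sqrt{\mathcal L(\theta',B^\sharp)}\le\sqrt{\bar g}+\tilde O(T^{-1/2}).$$
If the rule rejects $B^\sharp$, then $|B^\sharp-B|\ge\rho/2$, whereas $|B_0-B|=O(\rho/\ell)$. Reporting $B_0$ then lowers $\mathcal L$. In both cases,

$$T\mathcal L(\theta',\hat B)\le(1+\delta)T\bar g+\tilde O(1/\delta). \tag{A.7}$$

It remains to compare $T\bar g$ with $\Psi$. Put $M=A'-B\bar K_T$ and $d_t=u_t+\bar K_Tx_t$, so that $x_{t+1}=Mx_t+Bd_t+e_t$. The definition of $\bar K_T$ gives $\sum d_tx_t^\top=\omega(K_0-\bar K_T)=O(\omega)$.

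Expand $\sum x_{t+1}x_{t+1}^\top$ in this form and drop the positive semidefinite term $B(\sum d_td_t^\top)B^\top$. Since (11) gives $\omega+\sqrt T=O(\delta T)$, we obtain

$$S_T-MS_TM^\top\succeq\big(T-\tilde O(\delta T)-C\Lambda'\big)I .$$

The matrix $M$ is stable, so $S_T$ dominates the same scalar times $\Sigma'_{\bar K_T}$. Therefore

$$\Psi\ge(1-\tilde O(\delta))\,T\bar g-C\Lambda'\bar g .$$

Together with $\bar g=\tilde O(\delta)$ and (A.7), this proves (A.5), and hence (A.3).

**Part 2: the real system.** Let $\mathcal E$ be the event that the noises of the pilot have norm at most $\ell$. We show that, for any rule satisfying (8) and any $\theta\in\Theta$, the regret of Algorithm 1 is at most

$$(1+\tilde O(\delta))\,\mathbb E^\circ\big[\Phi_\theta(\Gamma,\hat B);\mathcal E\big]+\tilde O(1/\delta). \tag{A.8}$$

Under $\mathbb E^\circ$, the pilot has its actual law, the answers follow (5) exactly, and

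$$\tilde L=A-BK_0+\omega^{-1/2}G_1, \tag{A.9}$$

where $G_1$ is standard Gaussian and independent of the pilot.

On $\mathcal E$, Lemma 2 gives $|A_0-A|+|B_0-B|+|K_0-K|=O(\ell\sqrt\delta)$. In particular, $\Phi_\theta$ is defined and is $O(T)$. We first analyze the algorithm without its safeguard, and we write $L_0=A-BK_0$.

*Law of $\tilde L$.* The recursion for $U_t$ gives $U_{t+1}U_{t+1}^\top\preceq U_tU_t^\top-w_tw_t^\top/\eta$. Hence $\sum w_tw_t^\top\preceq\eta I$. If $U$ is the final value of the recursion, then

$$\tilde L+L_0U^\top=L_0+\sum e_tw_t^\top+G_0\Big(2\eta I-\sum w_tw_t^\top\Big)^{1/2}.$$

For any fixed matrix $\Xi$, the process $\exp\big(i\sum e_t^\top\Xi w_t+\tfrac12\sum|\Xi w_t|^2\big)$ is a bounded martingale. Given the pilot, the last two terms above thus have characteristic function $\exp(-\eta|\Xi|^2)$. Since $2\eta=1/\omega$, the matrix $\tilde L+L_0U^\top$ has exactly the law (A.9).

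By (F2), w.o.p. $|x_t|\le C\ell$ during listening and at the preceding step. The matrix $U_t$ is known at time $t-1$. If $|x_{t-1}|\le C\ell$, the noise $e_{t-1}$ makes the conditional mean of $x_tx_t^\top\mathbf 1\{\eta|x_t|^2\le1\}$ at least $I/2$. The conditional mean of $|U_{t+1}|^2$ is then at most $(1-\eta/2)|U_t|^2$.

It follows that $\mathbb E|U|^2$ is at most $ne^{-\ell^2/2}$ plus a negligible term. Given the real data, $\tilde L$ and $\tilde L+L_0U^\top$ are Gaussian with the same covariance, which is at least $\eta I$. So the joint law of the pilot and $\tilde L$ is within negligible total variation of its law under $\mathbb E^\circ$.

*Law of the answers.* The pulses have total energy at most $2T$. By (F2), w.o.p. the state is $O(\ell)$ just before each pulse. For the $j$-th pulse $v$, applied at time $t$, (10) gives

$$\nu_j:=y-Bv=\varsigma(e_t+b_j),\qquad b_j=(L_0-\tilde L)x_t .$$

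Given the past, the density of $\nu_j$ relative to $\mathcal N(0,I)$ is $\cosh(b_j^\top\nu_j)\,e^{-|b_j|^2/2}$.

W.o.p., $|b_j|\le\ell^3\delta$ and $|\nu_j|\le2\ell$ for all $j$. On this event, each density ratio is at most $\exp(2\ell^8\delta^2)$. Draw the randomness of the rule in advance and integrate out $\nu_J,\dots,\nu_1$ in turn. Given the pilot and $\tilde L$, the mean on this event of any nonnegative function of $(\Gamma,\hat B)$ is at most
$$\exp(2J\ell^8\delta^2)=1+\tilde O(\delta)$$
times its mean under exact answers.

*Regret before time $N$.* The following bounds hold w.o.p. The pilot costs $O(1/\delta)$. A pulse $v$ costs
$$|\varsigma v+(K-K_0)x_t|_H^2\le|v|_H^2+\tilde O(\delta|v|^2+1).$$
Every other step costs $\tilde O(\delta)|x_t|^2$, and (F2) gives $\sum_{t<N}|x_t|^2=\tilde O(N+\operatorname{tr}\Gamma')$. Both $J$ and $\delta N$ are $\tilde O(1/\delta)$. By Lemma 3, the total is at most

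$$(1+\tilde O(\delta))\operatorname{tr}(H\Gamma)+\tilde O(1/\delta). \tag{A.10}$$

*Regret after time $N$.* Write $\mathcal L=\mathcal L(\theta,\hat B)=\tilde O(\delta)$ and $\epsilon_j=|F_j-F^\circ|$. We have $\epsilon_0=\tilde O(\sqrt\delta)$.

As long as the gains stay near $K$, the states are $O(\ell)$. On $k$ steps with gain $F_j$, (F1) and the Lyapunov equation give
$$\sum x_tx_t^\top=k\Sigma_{F_j}+\tilde O(\sqrt k),\qquad \sum e_tx_t^\top=\tilde O(\sqrt k).$$
Thus $\hat L_j=A-BF_j+\tilde O(N_j^{-1/2})$. By (4) and Lemma 1, $\epsilon_{j+1}\le\epsilon_j/4+\tilde O(N_j^{-1/2})$. By induction, the gains do stay near $K$, and

$$\epsilon_j=\tilde O\big(4^{-j}\sqrt\delta+N_j^{-1/2}\big).$$

Let $k_j\le N_j$ be the length of interval $j$ within the horizon. Since $\sqrt{N_j}\le\delta N_j$, this interval costs at most $(k_j+\tilde O(\delta N_j))\,g(\theta,F_j)$. Moreover,
$$g(\theta,F_j)\le\mathcal L+C\epsilon_j(\sqrt{\mathcal L}+\epsilon_j).$$
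Over the intervals that start before $T$, we have $\sum N_j=O(T)$ and

$$\sum_jN_j\epsilon_j(\sqrt{\mathcal L}+\epsilon_j)=\tilde O\big(\delta N+\sqrt{T\mathcal L}+1\big)=\tilde O(\delta T\mathcal L+1/\delta).$$

The regret after time $N$ is therefore at most $(1+\tilde O(\delta))T\mathcal L+\tilde O(1/\delta)$.

Together with (A.10), this gives $\Lambda\le(1+\tilde O(\delta))\Phi_\theta+\tilde O(1/\delta)$ w.o.p. On the same event, all states are $O(\sqrt T)$, so the safeguard is not called. By Section 6, the complement contributes $o(1)$. Taking expectations and using the two comparisons of laws proves (A.8).

**Part 3: conclusion.** Apply (A.8) to the replay rule. Under $\mathbb E^\circ$, condition (A.1) holds w.o.p. Substituting (A.9) into (A.2) gives

$$A'=A+\omega^{-1/2}(G_1+G_2)=A+\delta G,$$

where $G$ is standard Gaussian.

On $\mathcal E\cap\{|G|\le\ell\}$, Lemma 1 and the smoothness of $H$ give $\Phi_\theta\le(1+C\ell\delta)\Phi_{\theta'}$. Since $\Phi_\theta=O(T)$ on $\mathcal E$, negligible events contribute $o(1)$. Thus (A.3) yields

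$$\mathbb E^\circ[\Phi_\theta;\mathcal E]\le(1+\tilde O(\delta))\,\mathbb E\big[\Lambda'\,\mathbf 1\{|G|\le\ell\}\big]+\tilde O(1/\delta).$$

Given $G$, the mean of $\Lambda'$ is $r(\pi,(A+\delta G,B))$. This proves (12). ■

## B Proof of Theorem 2

### B.1 Preliminaries

Let $p_\pm$ be as in Assumption 2, with radius $\rho$. Consider a map that moves each $A$ near $\mathcal A$ by less than $\rho$, and whose derivative is within $\rho$ of the identity. It is injective on $\mathcal A$ and has Jacobian $1+O(\rho)$. This gives the first of two facts.

**(F3)** Under such a map, the image of $p_-$ has density at most $(1+C\rho)p$, and the image of $p$ has density at most $(1+C\rho)p_+$.

Fix $B\in\mathcal B$. Let $q_A=\operatorname{tr}(H\Gamma)+T|\hat B-B|_W^2$, with the weights evaluated at $(A,B)$. These weights are smooth and uniformly positive definite. With Lemma 1, this gives the second fact.

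**(F4)** Changing $A$ within $\mathcal A$ multiplies $q_A$ by at most $C$. Changing $A$ by at most $\rho$ multiplies $q_A$ by $1+O(\rho)$. If $|\hat B-B|\le2\rho$, then $\Phi_{(A,B)}=(1+O(\rho))q_A$.

None of the constructions below depends on $B$.

### B.2 Proof of Theorem 2

**Part 1: statement (a).** The rule keeps the given $A$ with probability $p_-(A)/p(A)$. Otherwise it replaces $A$ by an independent draw with density proportional to $p_-$. Replacement has probability $O(\rho)$. By (F4), the risk is at most $1+O(\rho)$ times the integral against $p_-$ of the risk when $A$ is kept. We bound this integral.

The rule first makes $m$ coordinate queries of size $\delta^{-1/2}$, at cost $O(1/\delta)$. They give $B_0=B+\sqrt\delta\,G_3$, with $G_3$ standard Gaussian. The rule sets $K_0=K(A,B_0)$ and $\tilde L=A-B_0K_0$, and then runs the replay rule of $\pi$.

Condition (A.1) holds w.o.p., and (A.2) becomes

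$$A'=A-\sqrt\delta\,G_3\,K(A,B_0)+\omega^{-1/2}G_2 .$$

By (A.3) and (F4), w.o.p.

$$q_A\le(1+\tilde O(\sqrt\delta))\Lambda'+\tilde O(1/\delta).$$

The second moment of $q_A$ is polynomial in $T$, so the exceptional event contributes $o(1)$.

For fixed $G_2$ and $G_3$ of norm at most $\ell$, (F3) applies to the map $A\mapsto A'$. Hence the integral of $r(\pi,(A',B))$ against $p_-(A)\,dA$ is at most $(1+C\rho)\,r_p(\pi,B)$. This proves (a).

**Part 2: statement (b).** We give Algorithm 1 the following rule. With probability $p(A_0)/p_+(A_0)$, taken to be zero if $p_+(A_0)=0$, it runs $\sigma$ with the pilot estimate $A_0$ in place of $A$. Otherwise it runs $\sigma$ with an independent draw from $p$.

To enforce (8), the rule stops and reports $B_0$ if its energy would exceed $T$. It also reports $B_0$ if the output of $\sigma$ is farther than $\rho$ from $B_0$. On $\mathcal E$, the second modification lowers $q_A$, because $|B_0-B|=O(\rho/\ell)$. The first acts only when the original loss is at least $T/C$, and it adds at most $\tilde O(\delta T)$. By (F4), the loss $\Phi_\theta$ of the modified rule is therefore at most $1+\tilde O(\sqrt\delta)$ times the loss $q_A$ of the unmodified one.

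For fixed pilot noises in $\mathcal E$, Lemma 2 shows that (F3) applies to the map $A\mapsto A_0$. So $A_0$ has density at most $(1+C\rho)p_+$. Under $\mathbb E^\circ$, the noises in the answers are independent of the pilot.

By (F4), the runs that use $A_0$ contribute at most $(1+O(\rho))\,s(\sigma,B)$ to the mean of the unmodified loss. The other runs have probability at most $(1+C\rho)\int(p_+-p)=O(\rho)$, and they contribute $O(\rho)\,s(\sigma,B)$. Integrating (A.8) against $p$ proves (b).

**Part 3: statement (c).** Statements (a) and (b) hold for every $B\in\mathcal B$, so they pass to means and to suprema. They give

$$|r^*-s^*|\le\ell^c\big(\sqrt\delta\,s^*+1/\delta\big).$$

They also show that the infimum over immediate controllers of length $N$ exceeds $s^*$ by no more than this bound.

Making $m$ coordinate queries of size $T^{1/4}$ and using least squares shows that $s^*=O(\sqrt T)$. The choice

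$$\delta=\max\big\{T^{-1/3},\ \ell^{-4c}(1+s^*)^{-2/3}\big\}$$

therefore satisfies (11) and makes the bound $\tilde O\big((1+s^*)^{2/3}\big)$. ■
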